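\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xmax}{x^*_{max}}
\newcommand{\xmin}{x^*_{min}}
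\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{A Short Analysis of One-Step Hadamard Wirtinger Flow\\ for Sparse Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the recovery of a $k$-sparse vector in $\R^n$ from the magnitudes of Gaussian measurements. A theorem of Wu and Rebeschini states that one step of Hadamard Wirtinger flow (HWF), followed by sparse truncated amplitude flow (SPARTA), converges linearly from $\O(\max\{k\log n,\log^3n\}(\xmax)^{-2})$ samples. Here $\xmax$ is the largest magnitude in the normalized signal, whose non-zero entries are assumed to have magnitude $\Omega(1/\sqrt k)$. We give a short proof. The support recovery step takes about a page and uses one algebraic identity and one elementary moment bound, with no truncation of random variables and no appeal to a concentration theorem. We also prove directly the two facts about SPARTA that the original argument cites. The resulting theorem has a slightly weaker sample size condition and holds for every step size and initialization size of HWF.
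\end{abstract}

\section{Introduction}
\label{section:introduction}

In sparse phase retrieval, a vector $\x^*\in\R^n$ with $k$ non-zero entries has to be found from linear measurements whose signs have been lost. Non-convex methods such as SparseAltMinPhase \citep{NJS15}, thresholded Wirtinger flow \citep{CLM16} and SPARTA \citep{WZGAC18} estimate the support, compute a spectral estimate on it, and refine this estimate locally. Their guarantees ask for order $k^2\log n$ Gaussian measurements, a cost incurred already by the support estimate.

\citet{WR20} observed that one large entry makes the support cheaper to find. They locate such an entry, take one step of HWF from it, and hand the $k$ largest coordinates of the result to SPARTA. Their main theorem (Theorem 2 there) gives linear convergence of this procedure, called SPARTA-support. Its proof consists of a support recovery lemma (Lemma 1 there) and a citation of two lemmas of \citet{WZGAC18}. The support recovery lemma is proved by splitting each summand into a bounded part and a tail, which are handled by the inequalities of Bernstein and Chebyshev. Further estimates pass from deterministic initial points to the random one, and a separate numerical bound deals with the initial coordinate.

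The closest later analyses that we know of concern modified algorithms. \citet{CLY23} threshold one column of a weighted sample covariance matrix and obtain a good initial estimate with no lower bound on the non-zero entries. Their sample size contains the term $\sqrt k\,(\xmax)^{-1}\log^3n$. \citet{XZW24,XZW25} remove this term, which they attribute to truncation, by changing to bounded exponential weights; the second paper also starts from several entries and splits the sample. Our subject is the original algorithm.

\subsection{Our Contributions}

First, we shorten the proof of support recovery. We keep the plan of \citet{WR20}, which is to find a large coordinate and then compare the gradient with its mean. Like \citet{CLY23}, we work with a column of a random matrix. Three observations remove the remaining estimates.
\begin{itemize}
\item The first iterate has a closed form, in which the initial coordinate needs only a sign check.
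\item The initial gradient is an explicit expression in averages of products of at most four Gaussians. No comparison between different initial points is needed.
\item A single application of the multinomial theorem controls all these averages.
\end{itemize}
The tail bound in the last item is a special case of known results on heavy-tailed sums \citep{HMO97,L97,KC22}, and cutting off the exponential series is a classical device (see \citealp{SS91}). We claim no novelty for it, and we prove it in a few lines.

Second, we prove what is needed about SPARTA instead of citing it. The reason is that the guarantee of \citet[Theorem 1, arXiv version]{WZGAC18} has a term $c_1me^{-c_0k}$ in its failure probability, which is not small when $k$ is small; a term of this type is already present in the analysis of the initialization by \citet{WGE18}. This part of the paper (Appendix \ref{appendix:sparta}) takes the place of a citation, while the argument that \citet{WR20} carry out themselves is replaced by identity \eqref{eq:identity} and Appendix \ref{appendix:support}.

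\section{Sparse Phase Retrieval}
\label{section:background}

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and $\x^*\in\R^n\setminus\{\mathbf 0\}$ is a fixed vector whose support $\cS$ has at most $k$ elements, where $k\le n$. We put
\[
\xmax=\max_{i}\frac{|x_i^*|}{\|\x^*\|_2},\qquad
\xmin=\min_{i\in\cS}\frac{|x_i^*|}{\|\x^*\|_2},\qquad
\dist(\z,\x^*)=\min_{\pm}\|\z\pm\x^*\|_2 .
\]
For $\cT\subset[n]$, the vector $\z_\cT$ agrees with $\z$ on $\cT$ and vanishes elsewhere; we also regard it as an element of $\R^{|\cT|}$. The entrywise product is $\odot$ and the operator norm is $\|\cdot\|$. The letters $c,C$ denote positive constants that may change from line to line.

The data are independent vectors $\A_1,\dots,\A_m\sim\mathcal N(0,\Id_n)$ and the values $Y_j=(\A_j^T\x^*)^2$. The empirical risk $F(\z)=\frac1{4m}\sum_j((\A_j^T\z)^2-Y_j)^2$ has gradient
\begin{equation}\label{eq:gradient}
\nabla F(\z)=\frac1m\sum_{j=1}^m\bigl((\A_j^T\z)^2-Y_j\bigr)(\A_j^T\z)\A_j .
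\end{equation}
The norm of the signal is estimated by $\hat\theta=(\frac1m\sum_jY_j)^{1/2}$.

\section{Hadamard Wirtinger Flow}
\label{section:hwf}

HWF with step size $\eta>0$ maintains $\X^t=\mathbf U^t\odot\mathbf U^t-\mathbf V^t\odot\mathbf V^t$ and updates
\[
\mathbf U^{t+1}=\mathbf U^t\odot\bigl(\one_n-2\eta\nabla F(\X^t)\bigr),\qquad
\mathbf V^{t+1}=\mathbf V^t\odot\bigl(\one_n+2\eta\nabla F(\X^t)\bigr).
\]
Let $I$ be an index $i$ maximizing $\sum_jY_jA_{ji}^2$, and let $\mathbf e_I$ be the corresponding basis vector. For an initialization size $\alpha>0$, the starting point is
\[
\X^0=\frac{\hat\theta}{\sqrt3}\,\mathbf e_I,\qquad U_i^0=(X_i^0+\alpha^2)^{1/2},\qquad V_i^0=\alpha .
\]
Only the first step concerns us. With $\mathbf D=-2\eta\nabla F(\X^0)$, it reads
\begin{equation}\label{eq:identity}
X_i^1=(X_i^0+\alpha^2)(1+D_i)^2-\alpha^2(1-D_i)^2=4\alpha^2D_i+X_i^0(1+D_i)^2 .
\end{equation}
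So $\X^1$ equals $4\alpha^2\mathbf D$, except that a non-negative number is added in coordinate $I$.

\section{Support recovery}
\label{section:support}

The following lemma contains Lemma 1 of \citet{WR20}.

\begin{lemma}[Support recovery]\label{lemma:support}
There is a universal constant $C$ such that, if
\begin{equation}\label{eq:samples}
m\ge C\max\bigl\{(\xmax\xmin)^{-2}\log n,\ \log^3n\bigr\},
\end{equation}
then two claims hold together with probability at least $1-3n^{-10}$. First, $|x_I^*|\ge\frac12\xmax\|\x^*\|_2$. Second, for all $\eta,\alpha>0$,
\[
|X_i^1|>|X_l^1|\qquad\text{whenever }i\in\cS\text{ and }l\notin\cS .
\]
In particular, the set $\hat\cS$ of the $k$ coordinates of $\X^1$ of largest magnitude contains $\cS$, and it equals $\cS$ if $|\cS|=k$.
\end{lemma}

The proof is in Appendix \ref{appendix:support}. It shows that $\mathbf D$ is entrywise close to a positive multiple of $x_I^*\x^*$. The $I$-th entry of this vector is positive, so the additional term in \eqref{eq:identity} can only increase the separation.

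\begin{remark}[Comparison with truncation]
In \citet{WR20} the summands are truncated at a level of order $\log^2n$. For accuracy of order $\xmax\xmin$ and failure probability $n^{-12}$, Bernstein's inequality then calls for $m$ of order at least $(\xmax\xmin)^{-1}\log^3n$. When $\xmax\asymp1$, $\xmin\asymp1/\sqrt k$ and $k\asymp\log^2n$, this is $\log^4n$, while the stated hypothesis provides only $\log^3n$. Lemma \ref{lemma:support} covers this range as well.
\end{remark}

\section{Parameter estimation}
\label{section:estimation}

Given a set $\cT\subset[n]$ of size $k$, SPARTA \citep[Algorithm 1]{WZGAC18} proceeds as follows. Let $\hat\cJ$ index the $\lceil m/6\rceil$ largest values of $Y_j/\|\A_{j,\cT}\|_2^2$. Set $\Z^0=\hat\theta\hat\bv$, where $\hat\bv$ is a leading unit eigenvector of
\[
\sum_{j\in\hat\cJ}\frac{\A_{j,\cT}\A_{j,\cT}^T}{\|\A_{j,\cT}\|_2^2}
\]
(taken to be exact, as in equation (10) of that paper). Then iterate
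\begin{equation}\label{eq:sparta}
\begin{gathered}
\Z^{t+1}=\mathcal H_k\Bigl(\Z^t-\frac\mu m\sum_{j=1}^mr_j(\Z^t)\A_j\Bigr),\\
r_j(\z)=\sign(\A_j^T\z)\bigl(|\A_j^T\z|-\sqrt{Y_j}\bigr)\,
\one\Bigl\{|\A_j^T\z|\ge\tfrac{\sqrt{Y_j}}{1+\gamma}\Bigr\},
\end{gathered}
\end{equation}
where $\mathcal H_k$ keeps $k$ entries of largest magnitude and sets the others to zero. We use the default step size $\mu=1$ (for other values see Remark \ref{remark:step}). We allow any $\gamma\in[1,\infty]$, which includes both the default $\gamma=1$ and the value $\gamma=\infty$ analyzed by \citet{WZGAC18}.

SPARTA-support takes $\cT=\hat\cS$. As in the analysis of \citet{WR20}, we study the run started from $I$, without the optional restarts.

\begin{theorem}\label{thm:main}
For every $a>0$ there is a constant $C_a$ with the following property. If $\xmin\ge a/\sqrt k$ and
\[
m\ge C_a\max\bigl\{k(\xmax)^{-2}\log n,\ \log^3n\bigr\},
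\]
then, with probability at least $1-4n^{-10}$, the iterates of SPARTA-support with any $\eta,\alpha>0$ satisfy
\begin{equation}\label{eq:convergence}
\dist(\Z^t,\x^*)\le\frac1{10}\,2^{-t}\,\|\x^*\|_2\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

Since $\xmax\le1$, this implies Theorem 2 of \citet{WR20}, with $\nu=1/2$ and without the term $\O(m^{-1})$ in the failure probability. Besides Lemma \ref{lemma:support}, the proof uses only the fact that SPARTA succeeds once it is given the support. This is the role of Lemmas 2 and 3 of \citet{WZGAC18}; the version below is proved in Appendix \ref{appendix:sparta}.

\begin{lemma}[SPARTA with known support]\label{lemma:sparta}
There are universal constants $c,C$ such that, if $m\ge Ck\log n$, then with probability at least $1-e^{-cm}$ the bound \eqref{eq:convergence} holds for every input set $\cT\supset\cS$ of size $k$.
\end{lemma}

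\begin{proof}[Proof of Theorem \ref{thm:main}]
For large $C_a$, the hypotheses of Lemmas \ref{lemma:support} and \ref{lemma:sparta} hold and $e^{-cm}\le n^{-10}$. On the intersection of their events, $\hat\cS\supset\cS$ and hence \eqref{eq:convergence} holds.
\end{proof}

\section{Conclusion}
\label{section:conclusion}

Support recovery by one step of HWF is a deterministic consequence of the concentration of $2n^2+1$ scalar averages, and one moment bound handles all of them. The two terms in \eqref{eq:samples} have separate origins. The first makes Gaussian fluctuations smaller than the gap $\xmax\xmin$. The second makes the moments of order $\log n$ behave like Gaussian moments. Like the theorem it proves, the argument says nothing about later iterates of HWF.

\appendix

\section{Proof of Lemma \ref{lemma:support}}
\label{appendix:support}

The only probabilistic input is the following bound.

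\begin{lemma}\label{lemma:moment}
Let $P$ be a product of at most four $\mathcal N(0,1)$ variables, with arbitrary dependence among the factors, and let $P_1,\dots,P_m$ be independent copies of $P$. If $p\ge2$ is an even integer and $m\ge p^3$, then
\[
\P\biggl[\Bigl|\frac1m\sum_{j=1}^mP_j-\E P\Bigr|>500\sqrt{\frac pm}\biggr]\le e^{-p}.
\]
\end{lemma}

\begin{proof}
By H\"older's inequality, $\E|P|^r\le(4r-1)!!\le\prod_{i=1}^r(4i)^2=16^r(r!)^2$. The centered variables $\xi_j=(P_j-\E P)/32$ therefore satisfy $\E|\xi_j|^r\le(r!)^2$. Put $\lambda=\frac12\sqrt{p/m}\le\frac1{2p}$. The multinomial theorem and $\E\xi_j=0$ give
\[
\frac{\lambda^p}{p!}\,\E\Bigl(\sum_{j=1}^m\xi_j\Bigr)^p
=\sum_{r_1+\dots+r_m=p}\ \prod_{j=1}^m\frac{\lambda^{r_j}\E\xi_j^{r_j}}{r_j!}
\le\Bigl(1+\sum_{r=2}^pr!\,\lambda^r\Bigr)^m
\le(1+4\lambda^2)^m\le e^p,
\]
because the sum over $r$ starts with $2\lambda^2$ and each term is at most half the previous one. By Markov's inequality and $p!\le p^p$, the probability that $|\sum_j\xi_j|$ exceeds $e^2p/\lambda=2e^2\sqrt{pm}$ is at most $e^{-p}$. Finally, $64e^2<500$.
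\end{proof}

Write $\x=\x^*/\|\x^*\|_2$, $G_j=\A_j^T\x$ and $\varepsilon=\xmax\xmin/8$. For $i,l\in[n]$, consider the averages
\[
H_{il}=\frac1m\sum_{j=1}^mG_j^2A_{ji}A_{jl},\qquad
K_{il}=\frac1m\sum_{j=1}^mA_{ji}A_{jl}^3,\qquad
L=\frac1m\sum_{j=1}^mG_j^2 .
\]
Their means are $\delta_{il}+2x_ix_l$, $3\delta_{il}$ and $1$, where $\delta_{il}$ is the Kronecker symbol. For $p=2\lceil6\log n\rceil$, condition \eqref{eq:samples} gives $m\ge p^3$ and $500\sqrt{p/m}\le\varepsilon$. By Lemma \ref{lemma:moment}, outside an event of probability at most $(2n^2+1)n^{-12}\le3n^{-10}$,
\begin{equation}\label{eq:event}
|H_{il}-\delta_{il}-2x_ix_l|\le\varepsilon,\qquad
|K_{il}-3\delta_{il}|\le\varepsilon,\qquad
|L-1|\le\varepsilon\qquad\text{for all }i,l .
\end{equation}
The rest of the proof is deterministic.

\medskip\noindent
\textbf{Proof of the first claim.}
The index $I$ maximizes $H_{ii}$, so
\[
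1+2x_I^2+\varepsilon\ge H_{II}\ge1+2(\xmax)^2-\varepsilon .
\]
Hence $x_I^2\ge(\xmax)^2-\varepsilon\ge\frac14(\xmax)^2$.

\medskip\noindent
\textbf{Proof of the second claim.}
Insert $\X^0=\hat\theta\mathbf e_I/\sqrt3$ into \eqref{eq:gradient} and use $\hat\theta^2=L\|\x^*\|_2^2>0$. This gives
\[
D_i=\frac{2\eta\hat\theta\|\x^*\|_2^2}{\sqrt3}\,Q_i,\qquad\text{where}\quad Q_i=H_{iI}-\frac13LK_{iI}.
\]
By \eqref{eq:event}, $|LK_{iI}-3\delta_{iI}|\le L\varepsilon+3\varepsilon\le5\varepsilon$. The Kronecker symbols in $Q_i$ cancel, leaving
\[
|Q_i-2x_Ix_i|\le3\varepsilon\qquad\text{for all }i .
\]
For $i\in\cS$, the first claim gives $|2x_Ix_i|\ge\xmax\xmin=8\varepsilon$. Thus $|Q_i|\ge5\varepsilon$ on $\cS$, $|Q_l|\le3\varepsilon$ off $\cS$, and $Q_I>0$. Since $I\in\cS$ and $D_I>0$, identity \eqref{eq:identity} shows that, for $i\in\cS$ and $l\notin\cS$,
\[
|X_i^1|\ge4\alpha^2|D_i|>4\alpha^2|D_l|=|X_l^1| .
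\]
This proves Lemma \ref{lemma:support}. \hfill$\square$

\section{Proof of Lemma \ref{lemma:sparta}}
\label{appendix:sparta}

The ideas in this appendix are standard. Rotation invariance is the usual way to analyze a spectral initialization (see e.g.\ \citealp{CC15}). The thresholding argument goes back to \citet{BD09} and is used by \citet{WZGAC18}; \citet{CM26} give a general form. For the principle that wrongly estimated signs contribute little, see \citet{W18} and \citet{S19}. Both stages of SPARTA will be handled by one covariance bound.

\begin{lemma}\label{lemma:covariance}
For every $\varepsilon\in(0,1)$ there are $\beta,c\in(0,1)$ with the following property. Let $\B_1,\dots,\B_m\in\R^d$ be i.i.d.\ with $\E\exp((\B_1^T\bv)^2/4)\le2$ for all unit vectors $\bv$. Then, with probability at least $1-3\cdot9^de^{-cm}$,
\[
\Bigl\|\frac1m\sum_{j=1}^m\B_j\B_j^T-\E\B_1\B_1^T\Bigr\|\le\varepsilon
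\qquad\text{and}\qquad
\max_{|\cJ|\le\beta m}\Bigl\|\frac1m\sum_{j\in\cJ}\B_j\B_j^T\Bigr\|\le\varepsilon .
\]
\end{lemma}

\begin{proof}
There is a set of at most $9^d$ unit vectors over which $\|\M\|\le2\max_{\bv}|\bv^T\M\bv|$ for every symmetric $\M$ \citep[Lemmas 5.2 and 5.4]{V12}. Fix $\bv$ in this set and put $W_j=(\B_j^T\bv)^2$. Bernstein's inequality for i.i.d.\ variables $W_j\ge0$ with $\E e^{W_j/4}\le2$ states that $|\frac1m\sum_jW_j-\E W_1|>\varepsilon/2$ has probability at most $2e^{-c'\varepsilon^2m}$, with $c'>0$ universal \citep[Proposition 5.16]{V12}. There are at most $(e/\beta)^{\beta m}$ sets $\cJ\subset[m]$ with $|\cJ|\le\beta m$, and for each of them Markov's inequality gives
\[
\P\Bigl[\sum_{j\in\cJ}W_j>\varepsilon m/2\Bigr]\le2^{\beta m}e^{-\varepsilon m/8}.
\]
Choose $\beta$ with $\beta\log(2e/\beta)\le\varepsilon/16$ and take a union bound.
\end{proof}

Standard Gaussian vectors satisfy the hypothesis, the expectation being $\sqrt2$. The iterates of SPARTA scale with the signal, so we may assume that $\x^*=\x$ is a unit vector. We again write $G_j=\A_j^T\x$, and prove two claims.
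\begin{enumerate}
\item For each fixed $\delta>0$, we have $\dist(\Z^0,\x)\le\delta$ for all $\cT\supset\cS$ of size $k$.
\item There is a universal $\delta\in(0,\frac1{10})$ such that a step of \eqref{eq:sparta} at least halves $\dist(\z,\x)$ for all $k$-sparse $\z$ with $\dist(\z,\x)\le\delta$.
\end{enumerate}
Each claim will fail with probability $\O((9n)^{3k}e^{-cm})$, where the constants in the first depend on $\delta$. For $m\ge Ck\log n$ with $C$ large, the total is at most $e^{-cm/2}$, and Lemma \ref{lemma:sparta} follows by induction on $t$.

\medskip\noindent
\textbf{Proof of the first claim.}
There are at most $n^k$ sets $\cT$, so we may fix one and work in $\R^k$. Let $\varepsilon\in(0,1)$ satisfy $\varepsilon+80\sqrt\varepsilon\le\delta$, and take $\beta$ from Lemma \ref{lemma:covariance}. That lemma, applied to the scalars $G_j$, gives $|\hat\theta-1|\le|\hat\theta^2-1|\le\varepsilon$. It remains to show $\dist(\hat\bv,\x)\le80\sqrt\varepsilon$. This is trivial for $k=1$, so let $k\ge2$.

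Put $\B_j=\sqrt k\,\A_{j,\cT}/\|\A_{j,\cT}\|_2$ and $W_j=(\B_j^T\x)^2$; we drop the index for a generic copy. The length and the direction of a Gaussian vector are independent, so $(\B^T\bv)^2=\E[(\A_\cT^T\bv)^2\mid\B]$. By Jensen's inequality, $\B$ satisfies the hypothesis of Lemma \ref{lemma:covariance}, and $\E W^3\le15$. The same independence gives $\E W=1$ and $\E W^2=3k/(k+2)\ge3/2$.

The law of $W$ is continuous. Choose $q$ with $\P[W>q]=1/6$ and let $\chi_j=\one\{W_j>q\}$. The sets $\hat\cJ$ and $\{j:\chi_j=1\}$ are nested, since both collect the largest values of $W_j$. By Hoeffding's inequality, their sizes differ by at most $\beta m$ outside an event of probability $\O(e^{-cm})$. The first bound of Lemma \ref{lemma:covariance} for $\chi_j\B_j$ and the second for $\B_j$ now give
\[
\|\M-\mathbf\Sigma\|\le2\varepsilon,\qquad\text{where}\quad
\M=\frac1m\sum_{j\in\hat\cJ}\B_j\B_j^T,\quad
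\mathbf\Sigma=\E[\chi\B\B^T].
\]
By invariance under the orthogonal maps fixing $\x$, we have $\mathbf\Sigma=\lambda_1\x\x^T+\lambda_2(\Id_k-\x\x^T)$ with $\lambda_1=\E[W\chi]$. Using $|q-1|\le\E|W-q|$ and then the Cauchy--Schwarz inequality,
\[
\lambda_1-\frac16=\E\Bigl[(W-q)\Bigl(\chi-\frac16\Bigr)\Bigr]
\ge\frac{\E|W-q|}6\ge\frac{\E|W-1|}{12}
\ge\frac{(\operatorname{Var}W)^2}{12\,\E|W-1|^3}\ge\frac1{768},
\]
since $\operatorname{Var}W\ge1/2$ and $\E|W-1|^3\le\E W^3+1\le16$. The trace of $\mathbf\Sigma$ is $k/6$, so $\lambda_2\le1/6$. As $\hat\bv$ is a leading eigenvector of $\M$,
\[
(\lambda_1-\lambda_2)\bigl(1-(\hat\bv^T\x)^2\bigr)=\x^T\mathbf\Sigma\x-\hat\bv^T\mathbf\Sigma\hat\bv\le4\varepsilon .
\]
Therefore $\dist(\hat\bv,\x)^2\le2(1-(\hat\bv^T\x)^2)\le6144\,\varepsilon\le80^2\varepsilon$.

\medskip\noindent
\textbf{Proof of the second claim.}
Now take $\varepsilon=1/12$, the corresponding $\beta$, and $\delta=\beta^{3/2}/16$. We work on the event that the bounds of Lemma \ref{lemma:covariance} hold for the vectors $\A_{j,\cT}$, for all $\cT$ with $|\cT|\le3k$, and that at most $\beta m/2$ indices have $|G_j|\le\beta/4$. The last condition fails with probability at most $e^{-cm}$ by Hoeffding's inequality, because $\P[|G_j|\le\beta/4]\le\beta/4$.

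Let $\z$ be $k$-sparse with $\dist(\z,\x)\le\delta$. Changing the sign of $\x$ if necessary, assume that $\h=\z-\x$ has norm $\dist(\z,\x)$. Let $\cJ=\{j:|\A_j^T\h|\ge|G_j|/2\}$. Every $j\in\cJ$ has $|G_j|\le\beta/4$ or $|\A_j^T\h|>\beta/8$, so
\[
|\cJ|\le\frac{\beta m}2+\frac{64}{\beta^2}\sum_{j=1}^m(\A_j^T\h)^2
\le\frac{\beta m}2+\frac{128\,\delta^2m}{\beta^2}=\beta m .
\]
For $j\notin\cJ$, the number $\A_j^T\z$ has the sign of $G_j$ and magnitude above $|G_j|/2$, so $r_j(\z)=\A_j^T\h$. For every $j$ we have $|r_j(\z)|\le|\A_j^T\h|$. Hence $r_j(\z)=(1-w_j)\A_j^T\h$ with weights $w_j\in[0,2]$ that vanish off $\cJ$. The vector $\y=\z-\frac1m\sum_jr_j(\z)\A_j$ thus satisfies
\[
\y-\x=\Bigl(\Id_n-\frac1m\sum_{j=1}^m\A_j\A_j^T\Bigr)\h+\frac1m\sum_{j\in\cJ}w_j\A_j\A_j^T\h .
\]
Let $\cT$ be the union of the supports of $\x$, $\z$ and $\mathcal H_k(\y)$. The two bounds of Lemma \ref{lemma:covariance} give $\|\y_\cT-\x\|_2\le(\varepsilon+2\varepsilon)\|\h\|_2$. Since $\mathcal H_k(\y)$ is a closest $k$-sparse vector to $\y_\cT$,
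\[
\|\mathcal H_k(\y)-\x\|_2\le2\|\y_\cT-\x\|_2\le6\varepsilon\|\h\|_2=\tfrac12\|\h\|_2 .
\]
This proves Lemma \ref{lemma:sparta}. \hfill$\square$

\begin{remark}[Other step sizes]\label{remark:step}
For a fixed $\mu\in(\frac12,\frac32)$, the same computation gives the contraction factor $2|1-\mu|+6\mu\varepsilon$, which is less than one for small $\varepsilon$. Theorem \ref{thm:main} then holds with this factor in place of $\frac12$ and with constants depending on $\mu$.
\end{remark}

\end{document}
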